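# Fair PCA in Spectral Norm: Exact for Two Groups, Hard for Three, and $O(\sqrt{\log k})$-Approximable for $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-dimensional representation shared by several groups should preserve every linear prediction for every group. This requirement leads to fair PCA in spectral norm, which existing guarantees for the Frobenius loss do not cover. This paper classifies the complexity of the problem for every fixed number of groups and arbitrary target rank. For two groups, we give an Eckart–Young formula for the optimum and a polynomial-time algorithm. For three groups, we prove that approximation within some absolute constant factor is NP-hard. We then give a randomized polynomial-time algorithm with ratio $5$ for every fixed number of groups $k$, and with ratio $O(\sqrt{\log k})$ when $k$ is part of the input. The algorithm uses no extra dimensions. In contrast, reweighted PCA can lose a factor arbitrarily close to $\sqrt k$ under every choice of positive weights.

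## 1 Introduction

A representation is often shared by several populations and built before its downstream tasks are known. For example, hospitals may agree on one compressed set of features before anyone decides which risk scores to compute. Each of these two concerns has its own theory. For a single population, PCA minimizes the spectral norm of the residual, which measures the damage to the *worst* linear prediction (Eckart & Young, 1936; Mirsky, 1960). For several populations, fair PCA protects the worst-off group under a Frobenius loss, which measures the damage to an *average* linear prediction (Samadi et al., 2018; Song et al., 2024). Tantipongpipat et al. (2019) asked for the complexity of multi-group dimensionality reduction with general losses, and gave algorithms for losses that are affine in the projector. To our knowledge, the spectral loss has remained unresolved for any fixed number of groups $k\ge3$, and the best known ratio in terms of $k$ is the factor $\sqrt k$ obtained by pooling the data.

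The obstacle is that each group has its own worst direction. A weighted sum of Frobenius losses is the loss of a reweighted data set, but a weighted sum of spectral losses is not. Rank reduction for semidefinite programs does not help either, because each group imposes a full matrix inequality in place of one scalar constraint. We therefore ask:

<p align="center"><i>How well can an efficient algorithm compress k groups at once in spectral norm?</i></p>

Our answer has three parts, summarized in Table 1.

**An exact solution for two groups (Section 4.1).** Once a loss threshold is fixed, the problem asks for a large subspace on which $k$ quadratic forms are nonnegative. For $k=2$, an eigenvalue count decides whether one exists, and a matching of generalized eigenvectors constructs it (Theorem 1).

**Inapproximability for three groups (Section 4.2).** With three groups there is no polynomial-time approximation scheme unless P = NP, even for well-conditioned data (Theorem 2). The reduction uses quantum expanders to pack a whole formula into three matrices while keeping a constant gap.

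**A logarithmic approximation (Section 5).** We propose **Res**idual **Cut**s (**ResCut**). It attains ratio $O(\sqrt{\log k})$ in general and ratio $5$ for every fixed $k$ (Theorem 3). The first bound was known when each group is a single point (Varadarajan et al., 2007). We obtain it for groups of any size.

| | $k=2$ | fixed $k\ge3$ | general $k$ |
|---|---|---|---|
| Reweighted PCA | $\sqrt2$ | $\sqrt k$ | $\sqrt k$ |
| **Our algorithms** | $1+\varepsilon$ | $5$ | $O(\sqrt{\log k})$ |
| Hardness | none | $1+c$ **(ours)** | $(\log k)^{\delta}$ |

*Table 1: Polynomial-time approximation ratios. For $k=2$ the time is polynomial in $\log(1/\varepsilon)$. The constants $c,\delta>0$ are absolute. The bottom-right entry is due to Varadarajan et al. (2007) and assumes that NP has no quasi-polynomial algorithms.*

Appendix A discusses further related work and the origins of our tools.

## 2 Preliminary

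We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a symmetric matrix $Q$, $\lambda_j(Q)$ is its $j$-th largest eigenvalue and $n_+(Q)$ is its number of positive eigenvalues. The orthogonal projector onto a subspace $W$ is $P_W$. We say that $Q\succeq0$ *on* $W$ if $w^\top Qw\ge0$ for all $w\in W$. Inputs are rational, and running times count bit operations.

### 2.1 Spectral Fair PCA

An instance consists of data matrices $A_1,\dots,A_k$, each with $n$ columns, and a target rank $1\le r<n$. Let $\Sigma_i=A_i^\top A_i$ and $m=n-r$. We describe a representation by the $m$-dimensional subspace $W$ that it *discards*:

$$
(\textbf{Spectral Fair PCA})\qquad b^\star=\min_{\dim W=m}F(W),\quad\text{where}\quad F(W)=\max_{i}\|A_iP_W\|^2 .
$$

Here $\|A_iP_W\|$ is the largest change that compression causes in the predictions $A_i\theta$, over unit vectors $\theta$. It is also the spectral distance from $A_i$ to the matrices with rows in $W^\perp$. We fix a minimizer $W^\star$ with projector $P^\star$.

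**Definition 1.** An $m$-dimensional subspace $W$ is *$\alpha$-approximate* if $\sqrt{F(W)}\le\alpha\sqrt{b^\star}$.

### 2.2 Basic Bounds

We use $F$ for subspaces of any dimension. Since $\|A_iP_W\|^2=\|A_iP_WA_i^\top\|$,

$$
F(W\oplus W')\le F(W)+F(W')\qquad\text{whenever }W\perp W'. \tag{1}
$$

Let $b_{\rm pool}=\lambda_{r+1}(\sum_i\Sigma_i)$. The Courant–Fischer theorem gives $b_{\rm pool}\le kb^\star$. The span of the bottom $m$ eigenvectors of $\sum_i\Sigma_i$ has loss at most $b_{\rm pool}$, so pooled PCA is $\sqrt k$-approximate.

If $b_{\rm pool}=0$, Gaussian elimination solves the problem, so we assume $b_{\rm pool}>0$. We can then compute a rational $\bar b\in[b_{\rm pool},2b_{\rm pool}]$ of polynomial length, and

$$
\bar b/(2k)\le b^\star\le\bar b. \tag{2}
$$

## 3 Challenges of Reweighting and Convex Relaxation

The Frobenius literature relies on two methods. This section shows that both fail for the spectral loss.

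**(i) Reweighting challenge.** The first method runs PCA on $\sum_iw_i\Sigma_i$ for well-chosen weights $w_i>0$.

**Example 1.** Let $n=k^2$ and $m=k$, with orthonormal basis $(e_{ij})_{i,j\le k}$. Take $1=a_1<\dots<a_k\le1+\eta$ and $\Sigma_i=\sum_ja_je_{ij}e_{ij}^\top$. The span of the $k$ vectors $\sum_ie_{ij}$ has loss at most $(1+\eta)/k$.

For any positive weights, the lowest eigenspace of $\sum_iw_i\Sigma_i$ is spanned by at most $k$ of the vectors $e_{i1}$. PCA discards all of them, so its loss is at least $1$. Hence no weights and no tie-breaking rule achieve a ratio below $\sqrt{k/(1+\eta)}$.

**(ii) Dilution challenge.** The second method replaces $P_W$ by a matrix $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X=m$. If $F(W)\le b$, then $X=P_W$ satisfies

$$
A_iXA_i^\top\preceq bI\quad\text{and}\quad\langle\Sigma_i,X\rangle\le bm\qquad\forall i. \tag{3}
$$

**Example 2.** Let $k=1$ and $A_1=0_{m-1}\oplus I_m$, so that $b^\star=1$. The matrix $X=I_{m-1}\oplus\frac1mI_m$ satisfies (3) with $b=1/m$.

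The one costly dimension escapes the first constraint because it is spread thinly. It escapes the second because it is averaged with $m-1$ free dimensions. Section 5 repairs this defect.

## 4 Epigraph Form of Spectral Fair PCA

We turn the loss into a threshold variable (Boyd & Vandenberghe, 2004). Since $\|A_iP_W\|^2\le b$ exactly when $bI-\Sigma_i\succeq0$ on $W$,

$$
(\textbf{Epigraph Form})\qquad b^\star=\min\big\{b:\ \exists W,\ \dim W=m,\ bI-\Sigma_i\succeq0\text{ on }W\ \ \forall i\big\}.
$$

For fixed $b$, this condition involves only $k$ quadratic forms and a subspace. We may therefore study it in any basis, orthogonal or not.

### 4.1 Two Groups

**Theorem 1 (Eckart–Young for two groups).** *Let $k=2$ and $b_1,b_2\in\mathbb R$. There is an $m$-dimensional $W$ with $\|A_iP_W\|^2\le b_i$ for $i=1,2$ if and only if*

$$
\lambda_{r+1}\big((1-t)\Sigma_1+t\Sigma_2\big)\le(1-t)b_1+tb_2\qquad\forall t\in[0,1]. \tag{4}
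$$

*In particular, $b^\star=\max_{t\in[0,1]}\lambda_{r+1}((1-t)\Sigma_1+t\Sigma_2)$. A $(1+\varepsilon)$-approximate subspace can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

The proof is in Appendix C. The formula is a real, one-sided counterpart of the description of higher-rank numerical ranges by Li & Sze (2008).

**Remark 1 (Comparison to reweighting).** One weight $t$ determines the optimal value, but by Example 1 the optimal subspace need not come from PCA at that weight. Our construction combines vectors associated with different values of $t$.

### 4.2 Three Groups

**Theorem 2 (No approximation scheme).** *There is an absolute constant $c>0$ such that, for every fixed $k\ge3$, it is NP-hard to approximate $\sqrt{b^\star}$ within a factor $1+c$. This holds even when $r=n/2$ and every $\Sigma_i$ has condition number at most $4$.*

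The proof is in Appendix D. Two groups force $W$ to be close to the graph of a block-diagonal orthogonal matrix. The third group imposes a constant number of linear matrix equations, and one matrix inequality, on the blocks.

To encode Boolean variables, we must force a block to be nearly diagonal. Commutation with a bounded diagonal matrix of order $N$ would give only an inverse-polynomial gap, since two of its entries lie within $O(1/N)$ of each other. We instead use a quantum expander to force the block close to the form $T\otimes I_d$. We then use the $d$ copies of $T$ to run $d$ different sign tests in parallel.

## 5 ResCut Algorithm

ResCut searches for a small threshold that admits a *certificate* (Section 5.1), finds certificates by cutting planes (Section 5.2), and rounds the final certificate to a subspace (Section 5.3).

To prevent dilution, we impose the trace constraint only on the dimensions that are still missing. The following observation makes this valid.

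**Lemma 1 (Residual solution).** *Let $H$ be any subspace with $\ell=m-\dim H\ge1$. Then $W^\star\cap H^\perp$ contains an $\ell$-dimensional subspace. Its projector $Y^\star$ satisfies $Y^\star\preceq P^\star$, $\operatorname{tr}Y^\star=\ell$, and $\langle\Sigma_i,Y^\star\rangle\le b^\star\ell$ for all $i$.*

*Proof.* Orthogonality to $H$ imposes $\dim H$ linear conditions on $W^\star$. Every unit vector $w\in W^\star$ satisfies $w^\top\Sigma_iw\le b^\star$. ∎

### 5.1 Bisection over Certificates

**Definition 2.** Let $X\succ0$ be given with a rational orthonormal eigenbasis. Let $H$ be the span of its eigenvectors with eigenvalue above $1/9$, and put

$$
V=H^\perp,\qquad X_V=P_VXP_V,\qquad \ell=m-\dim H .
$$

A *$b$-certificate* consists of such an $X$ with $A_iXA_i^\top\preceq1.02\,bI$ for all $i$ and, if $\ell\ge1$, a matrix $Y$ with

$$
0\preceq Y\preceq X_V,\qquad\operatorname{tr}Y\ge0.99\,\ell,\qquad\langle\Sigma_i,Y\rangle\le1.01\,b\ell\quad\forall i .
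$$

**Lemma 2 (Certificate subroutine).** *Given a rational $b>0$, a deterministic polynomial-time algorithm either returns a $b$-certificate or correctly reports that $b<b^\star$.*

We bisect the interval $[0,\bar b]$ with this subroutine. By (2), $\bar b$ receives a certificate. If the midpoint receives one, it becomes the upper endpoint. Otherwise it becomes the lower endpoint. Thus the lower endpoint never exceeds $b^\star$, and the upper endpoint always has a certificate.

After $\lceil\log_2(200k)\rceil$ steps, the interval has length at most $0.01b^\star$ by (2). We then hold a $b$-certificate with

$$
b\le1.01\,b^\star. \tag{5}
$$

### 5.2 Subroutine to Find a Certificate

Lemma 1 gives one constraint on $P^\star$ for every subspace $H$. Given a candidate $X$, we test only the subspace $H$ that $X$ itself defines, by solving

$$
(\textbf{Residual Problem})\qquad\Gamma^\star=\min_{0\preceq Y\preceq X_V}\ \max\Big\{\ell-\operatorname{tr}Y,\ \max_i\langle\Sigma_i/b,Y\rangle-\ell\Big\}. \tag{6}
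$$

A solution of value at most $0.01$ completes a certificate. If $\Gamma^\star>0$ and $b\ge b^\star$, the dual of (6) separates $X$ from $P^\star$, and the ellipsoid method proposes a new candidate. Appendix E.1 gives the details and proves Lemma 2.

**Remark 2 (Round-or-cut).** This use of the ellipsoid method follows Carr et al. (2000). Our residual constraints play the role of their knapsack-cover inequalities.

### 5.3 Combining the Search with Rounding

The subspace $H$ can be discarded whole because $P_H\preceq9X$. The matrix $Y$ has trace nearly $\ell$ and norm at most $1/9$, so $\ell$ Gaussian samples with covariance $Y$ are likely to be far from linearly dependent. They supply all the missing dimensions in one step.

**Lemma 3 (Rounding).** *Take a $b$-certificate with $\ell\ge1$. Let $G\in\mathbb R^{n\times\ell}$ have independent standard Gaussian entries, and let $W=H\oplus\operatorname{range}(Y^{1/2}G)$. With probability at least $1/4$, $\dim W=m$ and*

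$$
F(W)\le1.02\,b\left[9+\frac{\big(2+\sqrt{2\ln(4k)/\ell}\big)^2}{s_\ell^2}\right],\quad\text{where}\quad s_\ell=\sqrt{0.43-\frac1{9\ell}}-\frac1{3\sqrt\ell}.
$$

The proof is in Appendix E.2. The logarithm matters only when $\ell=O(\log k)$. For fixed $k$, that case reduces to a fixed number of quadratic equations.

> **Algorithm 1: ResCut**
>
> 1. Bisect with the subroutine of Lemma 2 to obtain a $b$-certificate satisfying (5).
> 2. If $\ell\le0$, return any $m$-dimensional subspace of $H$.
> 3. *(For fixed $k$ only.)* If $\ell<100\ln(4k)$, compute an $\ell$-dimensional $W'\subseteq V$ with $F(W')\le1.02\,b^\star$, and return $H\oplus W'$.
> 4. Otherwise, draw $O(\log(1/\delta))$ subspaces as in Lemma 3, and return the best one of dimension $m$.

**Theorem 3.** *Let $\delta\in(0,1/2)$. Each of the following ratios is achieved with probability at least $1-\delta$.*

1. *Without Step 3, ResCut returns a $\big(12+7\sqrt{\ln(4k)}\big)$-approximate subspace, in time polynomial in the input length and $\log(1/\delta)$.*
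2. *With Step 3, ResCut returns a $5$-approximate subspace, in polynomial time for every fixed $k$.*

The proof, including the implementation of Step 3, is in Appendix E.3.

## 6 Conclusion and Limitations

Spectral fair PCA is solvable to arbitrary precision for two groups (Theorem 1). For every fixed $k\ge3$, its best randomized polynomial-time ratio lies between $1+c$ and $5$, unless NP ⊆ BPP (Theorems 2 and 3). For general $k$, arbitrary groups admit the same $O(\sqrt{\log k})$ ratio as single points.

**Limitations and future work.** The constant $c$ is very small, and the exact threshold for three groups remains open. For general $k$, a gap remains between $(\log k)^\delta$ and $\sqrt{\log k}$.

ResCut relies on the ellipsoid method, and Step 3 relies on real algebraic geometry. We do not claim that it is practical. A first-order or deterministic version would be useful, as would an extension to other unitarily invariant norms.

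## A Additional Related Work

**Fair PCA with Frobenius loss.** Samadi et al. (2018) match the optimum using $k-1$ extra dimensions. Tantipongpipat et al. (2019) reduce this to $O(\sqrt k)$, solve two groups exactly, and prove NP-hardness for unbounded $k$. They also apply the algorithm of Grigoriev & Pasechnik (2005) when both $k$ and $r$ are fixed, and our Step 3 uses it in the same way. Song et al. (2024) give an approximation scheme that is exponential in the rank, as well as bicriteria algorithms. Shen et al. (2025), Matakos et al. (2025) and Xu et al. (2026) develop further solvers and variants. All these works use losses that are affine in the projector.

**Radii of point sets.** The value $\sqrt{b^\star}$ is the Kolmogorov $r$-width of a union of $k$ centered ellipsoids. When each $A_i$ has one row, this is the linear version of the outer radius of a point set. The affine version reduces to it with a loss of a factor two, by moving one point to the origin. Varadarajan et al. (2007), extending Nemirovski et al. (1999), approximate the outer radius by rounding the basic semidefinite relaxation. Example 2 shows that this relaxation is insufficient for larger groups.

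**Common subspaces of quadratic forms.** The case $m=1$ of the formula in Theorem 1 is Yuan's lemma (Yuan, 1990). Over $\mathbb C$, Woerdeman (2008) and Li & Sze (2008) study when two Hermitian matrices have scalar compressions to a common subspace. The latter obtain a criterion analogous to (4) through canonical forms. We use the classical decomposition of a real symmetric pencil (Lancaster & Rodman, 2005).

**Hardness.** Bei et al. (2021) prove NP-hardness of finding large isotropic subspaces for an unbounded number of alternating forms. Lai et al. (2025) prove it for quadratic optimization over Grassmannians. Theorem 2 needs only three forms and has a constant gap. The principle that a matrix which almost commutes with a quantum expander is almost scalar is well known; see Pisier (2014).

## B Useful Lemmas

**Lemma 4 (Gaussian matrices).** *Let $G$ be a standard Gaussian $p\times\ell$ matrix.*

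1. *For every matrix $B$, $\mathbb E\|BG\|\le\|B\|_F+\sqrt\ell\,\|B\|$ (Halko et al., 2011, Proposition 10.1).*
2. *If $p\ge\ell$, then $\mathbb E\,\sigma_{\min}(G)\ge\sqrt p-\sqrt\ell$ (Davidson & Szarek, 2001).*
3. *If $\varphi$ is $L$-Lipschitz in Frobenius norm, then $\operatorname{Var}\varphi(G)\le L^2$ and $\Pr[\varphi(G)>\mathbb E\varphi(G)+Lu]\le e^{-u^2/2}$ for $u\ge0$ (Gaussian Poincaré and concentration inequalities).*

**Lemma 5 (Grötschel et al., 1988, Chapters 3 and 4).**

1. *Let a convex set $\mathcal T\subseteq\mathbb R^p$ lie in the ball of radius $R$ about the origin and contain some ball of radius $\rho$. Suppose that an oracle, on each rational query, either stops or returns a rational hyperplane separating the query from $\mathcal T$. Then the ellipsoid method makes the oracle stop. The number and length of its queries are bounded by an explicit polynomial in $p$ and the lengths of $R$ and $\rho$.*
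2. *Suppose that the feasible set of a rational semidefinite program lies in a given ball and contains another given ball. Then a rational feasible point within $\varepsilon$ of the optimal value can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Lemma 6 (Grigoriev & Pasechnik, 2005).** *For fixed $s$, one can decide in polynomial time whether $s$ rational quadratic equations, in any number of variables, have a real solution. If they do, one can compute a solution in algebraic representation in polynomial time.*

**Lemma 7 (Feige, 1998).** *There is $\delta_0>0$ with the following property. Consider formulas with exactly three literals per clause and exactly five occurrences per variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.*

**Lemma 8 (Explicit quantum expanders; Gross & Eisert, 2008; Ben-Aroya et al., 2010).** *There are constants $g\in\mathbb N$ and $\rho<1$ with the following property. For every $N$ there are a dimension $d$ with $N\le d\le\operatorname{poly}(N)$ and unitaries $U_1,\dots,U_g\in\mathbb C^{d\times d}$ such that*

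$$
\Big\|\frac1g\sum_aU_aXU_a^*\Big\|_F\le\rho\|X\|_F\qquad\text{whenever }\operatorname{tr}X=0 .
$$

*The unitaries can be computed to any inverse-polynomial accuracy in time $\operatorname{poly}(N)$.*

**Lemma 9.** *With $g,d$ as in Lemma 8, one can compute rational matrices $E_1,\dots,E_{2g}$ of norm at most $2$ such that, for an absolute constant $\kappa$ and all $X\in\mathbb R^{d\times d}$,*

$$
\Big\|X-\frac{\operatorname{tr}X}{d}I\Big\|_F^2\le\kappa\sum_a\|E_aX-XE_a\|_F^2 .
$$

*Proof.* We may assume $\operatorname{tr}X=0$. Lemma 8 gives

$$
(1-\rho)\|X\|_F\le\Big\|X-\frac1g\sum_aU_aXU_a^*\Big\|_F\le\frac1g\sum_a\|U_aX-XU_a\|_F .
$$

Let the $E_a$ approximate the entrywise real and imaginary parts of the unitaries within $(1-\rho)/8$ in spectral norm. The right side is then at most $\frac1g\sum_a\|E_aX-XE_a\|_F+\frac{1-\rho}2\|X\|_F$. Rearrange and apply the Cauchy–Schwarz inequality. ∎

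## C Proof of Theorem 1

For real symmetric $Q_1,Q_2$, write $Q(t)=(1-t)Q_1+tQ_2$. Call this pencil *simple* if $\det Q(t)$ has $n$ distinct complex roots, none equal to $0$ or $1$.

**Lemma 10.** *For a simple pencil, there is a subspace of dimension at least $\min_{t\in[0,1]}n_+(Q(t))$ on which $Q_1$ and $Q_2$ are both positive definite. For rational inputs, a rational basis of such a subspace is computable in polynomial time.*

*Proof.* **Decomposition.** The matrix $D=Q_2-Q_1$ is invertible because $\det Q(t)$ has degree $n$. The roots $z$ are the eigenvalues of $-D^{-1}Q_1$, and the corresponding eigenvectors $v_z$ form a basis of $\mathbb C^n$. Choose them so that $v_{\bar z}=\overline{v_z}$.

Since $Q_1v_z=-zDv_z$, symmetry gives $(z-z')\,v_{z'}^\top Dv_z=0$. Therefore

$$
v_{z'}^\top Q(t)v_z=0\quad(z\ne z'),\qquad v_z^\top Q(t)v_z=c_z(t-z),
$$

where $c_z=v_z^\top Dv_z$. This number is nonzero because $D$ is invertible. Rescale so that $c_z=\pm1$ for real $z$, and $c_z=\mathrm i$ when $\operatorname{Im}z>0$.

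Thus $\mathbb R^n$ splits into one line per real root and one plane per conjugate pair. These pieces are orthogonal under every $Q(t)$.

**Selection.** We select vectors whose value under $Q(t)$ is positive on all of $[0,1]$.

- For $\operatorname{Im}z>0$, the real vectors $v_z+v_{\bar z}$ and $\mathrm i(v_z-v_{\bar z})$ have constant values $2\operatorname{Im}z$ and $-2\operatorname{Im}z$. So their plane contributes exactly one to $n_+(Q(t))$. Select the first vector.
- For real $z\notin[0,1]$, the value of $v_z$ has constant sign on $[0,1]$. Select $v_z$ if the sign is positive.
- Call $z\in(0,1)$ *rising* if $c_z=1$ and *falling* if $c_z=-1$. Scan these roots in increasing order. Match each falling root $z'$ with an unmatched rising root $z<z'$, if one exists. For each matched pair select $v_z+v_{z'}$, whose value is $(t-z)-(t-z')=z'-z>0$.

Different selected vectors use disjoint pieces. Their Gram matrices under $Q_1$ and $Q_2$ are therefore diagonal and positive.

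**Counting.** Let $t_0$ lie just after the last unmatched falling root, with $t_0=0$ if there is none. When that root was scanned, no rising root was available. Hence no pair straddles $t_0$, and all unmatched rising roots lie after $t_0$. All unmatched falling roots lie before $t_0$.

Each pair therefore contributes exactly one to $n_+(Q(t_0))$, and unmatched roots in $(0,1)$ contribute zero. So the number of selected vectors equals $n_+(Q(t_0))$.

**Precision.** Let $L$ be the input length. Before rescaling, take $v_z$ to be a nonzero column of the adjugate of $Q(z)$. Its entries and $c_z$ are values at $z$ of rational polynomials of polynomial degree and length. By the standard root separation and resultant bounds, the nonzero ones have magnitude between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. The same bounds hold for the Gram entries, which are of the form $2\operatorname{Im}z$, $|z|$, $|1-z|$ or $z'-z$.

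Root isolation thus yields the selected vectors to polynomially many bits in polynomial time. At this accuracy both Gram matrices remain positive definite, which also preserves linear independence. ∎

*Proof of Theorem 1.* If $W$ exists, then $(1-t)\Sigma_1+t\Sigma_2\preceq((1-t)b_1+tb_2)I$ on $W$. The Courant–Fischer theorem gives (4).

For the converse, let $Q_i=b_iI-\Sigma_i$, fix $\eta>0$, and consider

$$
Q^{(s)}(t)=Q(t)+s\operatorname{diag}(t+1,\dots,t+n),\qquad p_s(t)=\det Q^{(s)}(t).
$$

This pencil is simple exactly when $p_s(0)\,p_s(1)\operatorname{Res}(p_s,p_s')\ne0$, where the resultant is taken with formal degrees $n$ and $n-1$. The expression is a polynomial in $s$ of degree at most $3n^2$. It is not identically zero, because $Q^{(s)}/s$ tends to a simple pencil as $s\to\infty$. So among any $3n^2+1$ values of $s\in(0,\eta/(n+1)]$, at least one gives a simple pencil.

Apply Lemma 10 to that pencil. The perturbation has norm at most $\eta$ on $[0,1]$, so the resulting subspace $W$ satisfies $\|A_iP_W\|^2\le b_i+\eta$.

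If (4) holds, each $Q(t)$ has at least $m$ nonnegative eigenvalues. The perturbation is positive definite on $[0,1]$, so $n_+(Q^{(s)}(t))\ge m$ and $\dim W\ge m$. Pass to an $m$-dimensional subspace and let $\eta\to0$. Compactness of the set of rank-$m$ projectors proves the converse. Setting $b_1=b_2$ gives the formula for $b^\star$.

For the algorithm, run this construction with $b_1=b_2=b$ and $\eta=\varepsilon\bar b/8$. Either it finds an $m$-dimensional $W$ with $F(W)\le b+\eta$, or (4) fails and $b<b^\star$. Bisect $[0,\bar b]$ until the interval has length at most $\eta$. By (2), the subspace found at the upper endpoint has $F(W)\le b^\star+2\eta\le(1+\varepsilon)b^\star$. ∎

## D Proof of Theorem 2

Repeating a group changes nothing, so we take $k=3$. Fix a formula as in Lemma 7, with $N$ literal occurrences and $N/3$ clauses. Number the occurrences clause by clause.

Let $N'$ be the power of two in $[N,2N)$. Take $d\ge N'$ and $E_1,\dots,E_{2g}$ from Lemma 9, and set $n_0=Nd$. For a matrix $M$ of any size, write $|M|=\|M\|_F/\sqrt{n_0}$. For square $S$, let $\operatorname{sym}S=(S+S^\top)/2$.

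All constants in $O(\cdot)$ are absolute. We repeatedly use $|MM'|\le\|M\|\,|M'|$ and $|MM'|\le|M|\,\|M'\|$.

### D.1 From a Formula to a Matrix System

We represent truth values of occurrences by $x\in\{\pm1\}^N$, where $x_j=1$ means that occurrence $j$ is false. The following matrices act on $\mathbb R^N\otimes\mathbb R^d$ or on its first factor.

**Sign tests.** Take $N$ distinct rows of a Hadamard matrix of order $N'$. Repeat each $\lfloor d/N'\rfloor$ times and pad with ones, obtaining $z_1,\dots,z_N\in\{\pm1\}^d$. Any two differ in at least $d/4$ places, so $\|z_j-z_l\|^2\ge d$. Let $K=\bigoplus_j\operatorname{diag}(z_j)$.

**Consistency.** Let the permutation $\sigma$ cycle through the five occurrences of each variable. Put $s_j=1$ if occurrences $j$ and $\sigma(j)$ have the same polarity, and $s_j=-1$ otherwise. Let

$$
\Pi=\sum_je_je_{\sigma(j)}^\top,\qquad\Pi'=\sum_js_je_je_{\sigma(j)}^\top .
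$$

The only possibly nonzero entries of $\Pi\operatorname{diag}(x)-\operatorname{diag}(x)\Pi'$ are $x_{\sigma(j)}-s_jx_j$.

**Clauses.** Let $C_0=2I_3-\frac25\mathbf 1\mathbf 1^\top$ and $C=I_{N/3}\otimes C_0\otimes I_d$. For $y\in\{\pm1\}^3$, the Schur complement gives

$$
C_0-\operatorname{diag}(y)\succeq0\iff\frac25\sum_{j}\frac1{2-y_j}\le1\iff y\ne(1,1,1).
$$

For $y=(1,1,1)$, the smallest eigenvalue is $-1/5$.

Let $p=2g+2$. Denote by $(L_a,R_a)$, for $1\le a\le p$, the pairs

$$
(I_N\otimes E_j,\ I_N\otimes E_j)\ \ (j\le2g),\qquad(K,K),\qquad(\Pi\otimes I_d,\ \Pi'\otimes I_d).
$$

These matrices and $C$ all have norm at most $2$.

**Lemma 11.** *There is an absolute constant $\delta_1>0$ such that the following hold.*

1. *If the formula is satisfiable, some symmetric orthogonal $S$ satisfies $L_aS=SR_a$ for all $a$, and $C-S\succeq0$.*
2. *Suppose that $\|S\|\le2$, $|SS^\top-I|\le\delta_1$, $|L_aS-SR_a|\le\delta_1$ for all $a$, and $|C-\operatorname{sym}S-M|\le\delta_1$ for some $M\succeq0$. Then some assignment violates less than a $\delta_0$ fraction of the clauses.*

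*Proof.* For the first claim, take $S=\operatorname{diag}(x)\otimes I_d$, where $x$ comes from a satisfying assignment.

For the second claim, split $S$ into $d\times d$ blocks $S_{jl}$ and put $T_{jl}=\operatorname{tr}(S_{jl})/d$. Summing Lemma 9 over the blocks gives $|S-T\otimes I_d|=O(\delta_1)$. Hence the commutator of $K$ and $T\otimes I_d$ has size $O(\delta_1)$ in $|\cdot|$. On the other hand,

$$
\|K(T\otimes I_d)-(T\otimes I_d)K\|_F^2=\sum_{j,l}T_{jl}^2\|z_j-z_l\|^2\ge d\sum_{j\ne l}T_{jl}^2 .
$$

Therefore $|S-\operatorname{diag}(t)\otimes I_d|=O(\delta_1)$, where $t_j=T_{jj}\in[-2,2]$.

Together with $|SS^\top-I|\le\delta_1$, this gives $\sum_j(t_j^2-1)^2=O(\delta_1^2N)$. Let $x_j\in\{\pm1\}$ be a sign nearest to $t_j$. Since $(t_j-x_j)^2\le(t_j^2-1)^2$,

$$
|S-\operatorname{diag}(x)\otimes I_d|=O(\delta_1). \tag{7}
$$

Applying (7) to the last pair $(L_p,R_p)$ yields $\sum_j(x_{\sigma(j)}-s_jx_j)^2=O(\delta_1^2N)$. So only $O(\delta_1^2N)$ variables have inconsistent occurrences.

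By (7), $C-\operatorname{diag}(x)\otimes I_d$ is within $O(\delta_1)$ of $M$ in $|\cdot|$. Its squared Frobenius distance to the positive semidefinite cone is the sum of the squares of its negative eigenvalues. Each clause with three false occurrences contributes $d/25$ to this sum. So there are $O(\delta_1^2N)$ such clauses.

Assign the consistent variables according to $x$, and the others arbitrarily. Each variable occurs five times, so $O(\delta_1^2N)$ clauses are violated. This is less than $\delta_0N/3$ for a small enough absolute $\delta_1$. ∎

### D.2 From the Matrix System to Three Groups

Put $L_0=R_0=I$, $q=p+3$ and $m=qn_0$. We view $m\times m$ matrices as $q\times q$ arrays of blocks of order $n_0$. The blocks are indexed by $0,\dots,p$ and two extra symbols $u,v$.

Let $\Lambda=\operatorname{diag}(I,2I,\dots,qI)$. Let $\bar C$ have the single nonzero block $\bar C_{00}=C$. Let $B$ have the nonzero blocks

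$$
B_{00}=-\tfrac12I,\qquad B_{ua}=I,\quad B_{au}=-I,\quad B_{va}=L_a,\quad B_{av}=-R_a^\top\qquad(0\le a\le p).
$$

Define $\Phi(\Omega)=\bar C+B\Omega+\Omega^\top B^\top$. If $\Omega$ is block diagonal with blocks $\Omega_a$, then

$$
\Phi(\Omega)_{00}=C-\operatorname{sym}\Omega_0,\qquad\Phi(\Omega)_{ua}=\Omega_a-\Omega_u^\top,\qquad\Phi(\Omega)_{va}=L_a\Omega_a-\Omega_v^\top R_a \tag{8}
$$

for $0\le a\le p$. Apart from the transposes of these blocks, all other blocks vanish.

On $\mathbb R^m\oplus\mathbb R^m$, define

$$
Q_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad Q_2=\begin{pmatrix}-\Lambda&0\\0&\Lambda\end{pmatrix},\qquad Q_3=\begin{pmatrix}\bar C&B\\B^\top&0\end{pmatrix}.
$$

Their norms are $O(1)$. On the graph $\{(y,\Omega y)\}$ of a matrix $\Omega$, they become the following forms in $y$:

$$
I-\Omega^\top\Omega,\qquad\Omega^\top\Lambda\Omega-\Lambda,\qquad\Phi(\Omega). \tag{9}
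$$

**Lemma 12.** *There is an absolute constant $\varepsilon\in(0,1/4]$ such that the following hold.*

1. *If the formula is satisfiable, then $Q_1,Q_2,Q_3\succeq0$ on some $m$-dimensional subspace.*
2. *If $Q_1,Q_2,Q_3\succeq-\varepsilon I$ on some $m$-dimensional subspace $W$, then some assignment violates less than a $\delta_0$ fraction of the clauses.*

*Proof.* For the first claim, take the graph of $\Omega=\operatorname{diag}(S,\dots,S)$ with $S$ from Lemma 11. The first two forms in (9) vanish, and the third is positive semidefinite by (8). We prove the second claim in three steps.

**$W$ is a graph.** For $(y,y')\in W$, the condition on $Q_1$ gives $(1-\varepsilon)\|y'\|^2\le(1+\varepsilon)\|y\|^2$. Projection onto the first summand is therefore injective on $W$. Since $\dim W=m$, $W$ is the graph of a matrix $\Omega$ with $\|\Omega\|^2\le2$. Consequently, all three matrices in (9) are $\succeq-3\varepsilon I$.

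**$\Omega$ is nearly orthogonal and nearly block diagonal.** The matrices $\Omega\Omega^\top$ and $\Omega^\top\Omega$ have the same spectrum. Hence

$$
M_1=I-\Omega\Omega^\top+3\varepsilon I\qquad\text{and}\qquad M_2=\Omega^\top\Lambda\Omega-\Lambda+3\varepsilon I
$$

are positive semidefinite, with norms $O(1)$. The terms containing $\Omega$ cancel in the identity

$$
\operatorname{tr}(\Lambda M_1)+\operatorname{tr}M_2=3\varepsilon(\operatorname{tr}\Lambda+m)=O(\varepsilon n_0).
$$

Since $\Lambda\succeq I$, both $M_1$ and $M_2$ have trace $O(\varepsilon n_0)$. Using $\|M_j\|_F^2\le\|M_j\|\operatorname{tr}M_j$, we find that $|I-\Omega\Omega^\top|$ and $|\Omega^\top\Lambda\Omega-\Lambda|$ are $O(\sqrt\varepsilon)$. Therefore

$$
|\Lambda\Omega-\Omega\Lambda|=\big|(I-\Omega\Omega^\top)\Lambda\Omega+\Omega(\Omega^\top\Lambda\Omega-\Lambda)\big|=O(\sqrt\varepsilon).
$$

This commutator multiplies each off-diagonal block of $\Omega$ by a nonzero integer. So the block-diagonal part $\Omega'$ of $\Omega$ satisfies $|\Omega-\Omega'|=O(\sqrt\varepsilon)$. Its blocks satisfy $\|\Omega_a\|\le2$ and $|\Omega_a\Omega_a^\top-I|=O(\sqrt\varepsilon)$.

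**The blocks nearly solve the system.** Let $\Psi=\Phi(\Omega)+3\varepsilon I\succeq0$. Then $\|\Psi\|=O(1)$ and $|\Psi-\Phi(\Omega')|=O(\sqrt\varepsilon)$. For $h\in\{u,v\}$,

$$
\sum_a\|\Psi_{ha}\|_F^2=\operatorname{tr}\big((\Psi^2)_{hh}\big)\overset{(a)}\le\|\Psi\|\operatorname{tr}\Psi_{hh}\le\|\Psi\|\,n_0\,|\Psi_{hh}|\overset{(b)}=O(\sqrt\varepsilon\,n_0),
$$

where (a) uses $\Psi^2\preceq\|\Psi\|\Psi$ and (b) uses $\Phi(\Omega')_{hh}=0$. Thus $|\Phi(\Omega')_{ha}|=O(\varepsilon^{1/4})$ for all $a$.

Set $S=\Omega_0$ and apply (8). Row $u$ shows that $\Omega_1,\dots,\Omega_p$ are within $O(\varepsilon^{1/4})$ of $S$. Block $(v,0)$ shows the same for $\Omega_v^\top$. The rest of row $v$ then gives $|L_aS-SR_a|=O(\varepsilon^{1/4})$. Finally, $C-\operatorname{sym}S$ is within $O(\sqrt\varepsilon)$ of $\Psi_{00}\succeq0$.

For a small enough absolute $\varepsilon$, the second part of Lemma 11 applies. ∎

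*Proof of Theorem 2.* Fix an absolute constant $b\ge2\max_i\|Q_i\|$. In polynomial time, compute rational matrices $A_i$ with

$$
\|A_i^\top A_i-(bI-Q_i)\|\le\varepsilon/4 .
$$

Take $n=2m$ and $r=m$. The eigenvalues of $\Sigma_i$ lie in $[\frac b2-\frac1{16},\frac{3b}2+\frac1{16}]$ and $b\ge2$, so its condition number is at most $4$.

By Lemma 12, satisfiable formulas give $b^\star\le b+\varepsilon/4$. The negative instances of Lemma 7 give $b^\star>b+3\varepsilon/4$. The ratio of these bounds is an absolute constant greater than one. ∎

## E Missing Proofs

### E.1 Proof of Lemma 2

Let $\beta=0.01/(1+\max_i\operatorname{tr}\Sigma_i/b)$, so that $\beta A_iA_i^\top\preceq0.01\,bI$. Define

$$
\mathcal T=\{P^\star+E:\ \tfrac\beta2I\preceq E\preceq\beta I\}.
$$

In the space of symmetric matrices, this set contains a Frobenius ball of radius $\beta/4$. It lies in the ball of radius $2n$ about the origin. We describe an oracle that stops only with a $b$-certificate, and whose cuts are valid for $\mathcal T$ whenever $b\ge b^\star$. Let $\tilde X$ be the query.

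**Basic cuts.** Test whether $\tilde X\succeq\frac\beta2I$ and $A_i\tilde XA_i^\top\preceq1.01\,bI$ for all $i$. If $b\ge b^\star$, every member of $\mathcal T$ passes these tests. If a test fails, symmetric Gaussian elimination gives a rational violating vector, and hence a cut.

**Diagonalization.** Otherwise, compute $X=UDU^\top$ with $U$ rational and orthogonal, $D$ rational and diagonal, and

$$
\tilde X\preceq X\preceq\tilde X+\beta I .
$$

To do so, approximately diagonalize $\tilde X+\frac\beta2I$ and express the basis through Householder reflections. Then round the Householder vectors and eigenvalues finely enough that the total error is at most $\beta/2$. Polynomially many bits suffice, and the rounded reflections are exactly orthogonal.

Now $A_iXA_i^\top\preceq1.02\,bI$. Form $H,V,\ell$ as in Definition 2, and stop if $\ell\le0$.

**The residual problem and its dual.** Suppose $\ell\ge1$. In this paragraph we work on $V$, where $X_V\succeq\frac\beta2I$, and compress each $\Sigma_i$ to $V$. For symmetric $Q$,

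$$
\max_{0\preceq Y\preceq X_V}\langle Q,Y\rangle=\min\{\langle M,X_V\rangle:\ M\succeq0,\ M\succeq Q\},
$$

since both sides equal the sum of the positive eigenvalues of $X_V^{1/2}QX_V^{1/2}$. Write the maximum in (6) over probability vectors $(w_0,\dots,w_k)$. The minimax theorem gives

$$
\Gamma^\star=\max\Big\{\Big(w_0-\sum_{i\ge1}w_i\Big)\ell-\langle M,X_V\rangle:\ M\succeq0,\ M\succeq w_0I-\sum_{i\ge1}w_i\Sigma_i/b\Big\}. \tag{10}
$$

Since $\Gamma^\star\ge-\ell$, an optimal $M$ has $\frac\beta2\operatorname{tr}M\le\langle M,X_V\rangle\le2n$. We may therefore add the constraint $M\preceq(4n/\beta)I$.

Both feasible sets are now bounded. They contain explicit balls with radii of polynomial length, around $Y=X_V/2$ and around uniform $w$ with $M=2I$. By Lemma 5(2), we can find feasible solutions to (6) and (10) that are within $0.003$ of optimal.

**Residual cuts.** If the solution to (6) has value at most $0.01$, then $(X,Y)$ is a $b$-certificate because $\ell\ge1$, and we stop.

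Otherwise $\Gamma^\star>0.007$, so the solution $(w,M)$ to (10) has positive value. Extend $M$ by zero on $H$. If $b\ge b^\star$, then every $X'\in\mathcal T$ satisfies

$$
\langle M,X'\rangle\overset{(a)}\ge\langle M,Y^\star\rangle\overset{(b)}\ge\Big(w_0-\sum_{i\ge1}w_i\Big)\ell\overset{(c)}>\langle M,X\rangle\ge\langle M,\tilde X\rangle,
$$

where $Y^\star$ is from Lemma 1. Step (a) uses $X'\succeq P^\star\succeq Y^\star$. Step (b) uses feasibility in (10), Lemma 1, and the fact that $Y^\star$ is supported on $V$. Step (c) is positivity of the dual value.

So $M$ defines a valid cut. If $M=0$, the chain is impossible, and we report $b<b^\star$.

**Termination.** If $b\ge b^\star$, Lemma 5(1) shows that the oracle stops within an explicit polynomial number of queries. If it has not stopped by then, we report $b<b^\star$. ∎

### E.2 Proof of Lemma 3

Since $P_H\preceq9X$,

$$
F(H)\le9\cdot1.02\,b. \tag{11}
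$$

Let $Z=Y^{1/2}G$. Since $0\preceq Y\preceq X_V\preceq X$, the columns of $Z$ lie in $V$, $\|Y\|\le1/9$, and $\|A_iY^{1/2}\|^2\le1.02\,b$.

**Upper bound.** We also have $\|A_iY^{1/2}\|_F^2=\langle\Sigma_i,Y\rangle\le1.02\,b\ell$. Lemma 4(1), Lemma 4(3) and a union bound show that, with probability at least $3/4$,

$$
\|A_iZ\|\le\sqrt{1.02\,b}\,\big(2\sqrt\ell+\sqrt{2\ln(4k)}\big)\qquad\forall i. \tag{12}
$$

**Lower bound.** Let $\Pi_s$ project onto the eigenvectors of $Y$ with eigenvalue above $s$, and let $n_s$ be its rank. Then $Y=\int_0^{1/9}\Pi_s\,ds$ and $\int_0^{1/9}n_s\,ds=\operatorname{tr}Y$. Writing $\sigma=\sigma_{\min}(Z)$,

$$
\mathbb E\sigma^2\overset{(a)}\ge\int_0^{1/9}\mathbb E\,\lambda_{\min}(G^\top\Pi_sG)\,ds\overset{(b)}\ge\int_0^{1/9}\big(\sqrt{n_s}-\sqrt\ell\big)_+^2\,ds\overset{(c)}\ge\Big(\sqrt{\operatorname{tr}Y}-\tfrac13\sqrt\ell\Big)^2\ge0.43\,\ell .
$$

Here (a) uses superadditivity of $\lambda_{\min}$, and (b) uses Lemma 4(2) with Jensen's inequality. Step (c) applies the triangle inequality in $L^2[0,1/9]$ to $\sqrt{n_s}\le(\sqrt{n_s}-\sqrt\ell)_+ +\sqrt\ell$.

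The map $G\mapsto\sigma$ is $\frac13$-Lipschitz. So $\operatorname{Var}\sigma\le1/9$ and $\mathbb E\sigma\ge\sqrt{0.43\ell-1/9}$. By Cantelli's inequality, with probability at least $1/2$,

$$
\sigma\ge\mathbb E\sigma-\tfrac13\ge s_\ell\sqrt\ell>0. \tag{13}
$$

With probability at least $1/4$, both (12) and (13) hold. Then $Z$ has rank $\ell$, and $\|A_iP_{\operatorname{range}Z}\|\le\|A_iZ\|/\sigma$. Combining this with (1) and (11) proves the claim. ∎

### E.3 Proof of Theorem 3

Step 1 takes polynomial time and gives $b\le1.01\,b^\star$. The bound (11) does not require $\ell\ge1$, so $F(H)\le9.3\,b^\star$ in all cases. This proves both claims when Step 2 returns.

For the other cases, note that $s_\ell$ is increasing in $\ell$, with $s_1>0.23$ and $s_{100}>0.62$.

**General $k$.** On the event of Lemma 3,

$$
\sqrt{F(W)/b^\star}\le\sqrt{1.02\cdot1.01}\left(3+\frac{2+\sqrt{2\ln(4k)}}{0.23}\right)\le11.9+6.3\sqrt{\ln(4k)}. \tag{14}
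$$

**Fixed $k$ and $\ell\ge100\ln(4k)$.** On the same event,

$$
F(W)/b^\star\le1.02\cdot1.01\left(9+\frac{(2+\sqrt{0.02})^2}{0.62^2}\right)<22. \tag{15}
$$

**Fixed $k$ and $\ell<100\ln(4k)$.** Work in the rational orthonormal basis of $V$. For a threshold $b'$, consider the system

$$
Z^\top Z=I_\ell,\qquad Z^\top\Sigma_iZ+N_i^\top N_i=b'I_\ell\quad\forall i,
$$

in unknowns $Z\in\mathbb R^{\dim V\times\ell}$ and $N_i\in\mathbb R^{\ell\times\ell}$. It consists of $(k+1)\ell(\ell+1)/2$ quadratic equations, a number bounded in terms of $k$. Any solution has $F(\operatorname{range}Z)\le b'$. By Lemma 1, a solution exists whenever $b'\ge b^\star$.

Lemma 6 and the bisection of Section 5.1 therefore give a solution with $b'\le1.01\,b^\star$. Rounding $Z$ to polynomially many bits gives a rational subspace $W'\subseteq V$ of dimension $\ell$ with $F(W')\le1.02\,b^\star$. By (1), $F(H\oplus W')\le11\,b^\star$.

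**Precision and repetition.** On the event (13), $\sigma_{\min}(Y^{1/2}G)\ge0.23$. Computing this matrix to polynomially many bits, in the basis of $V$, therefore changes the ratio $\sqrt{F(W)/b^\star}$ by at most $0.01$. The slack in (14) and (15) absorbs this change.

The Gaussians can be sampled to this accuracy in polynomial time, except with probability at most $1/20$. So each draw succeeds with probability at least $1/5$, and $O(\log(1/\delta))$ independent draws suffice. ∎
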